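\documentclass[runningheads]{svproc}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title{Distribution-Free Batch Decomposition of Datasets from Fractional Decompositions of a Subsample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Distribution-Free Batch Decompositions}
\institute{}
\maketitle

\begin{abstract}
In this paper, we bound the minimum size of a batch decomposition of an \emph{arbitrary} dataset under an \emph{arbitrary} hereditary constraint. If batches have at most~\(k\) points, then the classical rounding of a fractional decomposition loses a factor~\(\log k.\) We show that subsampling removes this loss: the minimum size is at most~\((1+\gamma)/p+C(\gamma)\log k\) times the expected fractional optimum of a~\(p\)-random subsample, and both terms are needed. It follows that for every data distribution and batch cost, the integral and fractional optima per data point nearly agree at all but boundedly many dyadic sample sizes. We then show that a fractional decomposition whose codegrees decay geometrically with ratio~\(o(\log^{-3}n)\) can be rounded with loss~\(1+o(1),\) whatever the batch size.

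\vspace{0.1in} \noindent \textbf{Key words:} Batch decompositions; Deterministic datasets; Set cover; Integrality gap; R\"odl nibble; Spread measures.

\vspace{0.1in} \noindent \textbf{AMS Subject Classification:} Primary: 05D40, 05C70, 60C05.
\end{abstract}

\section{Introduction}\label{intro}
A dataset used for training is split into batches, and one often wants each batch to obey a constraint, for instance to contain few similar data points. Ganesan~\cite{ganesan} seeks distribution-free bounds for the number of batches needed, and obtains bounds that hold for most similarity graphs with a given number of edges. Such ensemble bounds do not apply to a prescribed dataset, and each constraint needs its own analysis.

The classical bound that does apply to every dataset and every constraint is due to Lov\'asz~\cite{lovasz} and, with costs, to Chv\'atal~\cite{chvatal}: if batches have at most~\(k\) points, then the optimum is at most~\(1+\log k\) times the fractional optimum. The logarithm is needed in general. The loss is nevertheless only~\(1+o(1)\) for hypergraphs of bounded rank and small codegree~\cite{rodl,kahnlp}, for colourings of random graphs~\cite{bollobas}, for edge colourings of multigraphs~\cite{kahnedge} and for the intersection of two sufficiently dense matroids~\cite{arndt}. Each of these proofs uses the structure at hand to control the points that remain after some batches have been removed.

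Here we give a rounding theorem with loss~\(1+o(1)\) that uses no structure. The only price is that the fractional problem is solved on a random subsample of density~\(o(1/\log k).\) For bounded~\(k\) the idea is known: averaging fractional solutions over random subsets makes codegrees small, as in the work of Alon, Frankl, Huang, R\"odl, Ruci\'nski and Sudakov~\cite{afhrrs}, and then Kahn's theorem~\cite{kahnlp} applies. That argument does not reach colouring problems, where batches can have size~\(n^{1-o(1)}.\) Our proof is also a nibble in the sense of~\cite{rodl}, but it tracks no degrees. We reweight the remaining points so that a sample from them is stochastically dominated by a fresh sample of the whole dataset. The domination criterion comes from the recent work of Li~\cite{li}, Fang and Wang~\cite{fang} and Park and Talagrand~\cite{parktal} on spread measures.

Our second theorem gives a hypothesis that can be checked by counting. Vu~\cite{vu} and Gould and Kelly~\cite{gould} use the whole codegree sequence to find large matchings in hypergraphs of fixed rank, with much finer error terms than ours. Alon, Bollob\'as, Kim and Vu~\cite{abkv} obtain economical covers for growing rank~\(k,\) when the ratio of pair codegree to degree is exponentially small in~\(k.\) We obtain economical covers for every rank, assuming geometric decay of the codegrees with a polylogarithmically small ratio.

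The rest of the paper has two parts. Section~\ref{sec_sub} contains the subsampling theorem and its consequence for random datasets with arbitrary distribution, and Section~\ref{sec_diff} contains the codegree theorem.

\section{Subsampled Fractional Decompositions}\label{sec_sub}
Let~\(\{W_v\}_{v\in V}\) be a dataset indexed by~\(V=[n]:=\{1,\ldots,n\}.\) A \emph{batch} is a subset of~\(V.\) A \emph{cost function} is a map~\(c:2^V\to[0,\infty]\) that vanishes on the empty set, is finite on singletons and satisfies~\(c(S)\le c(S')\) for~\(S\subseteq S'.\)

\begin{definition}\label{def_one}
For~\(U\subseteq V,\) let~\(\Lambda(U)\) be the minimum total cost of a partition of~\(U\) into batches. A \emph{fractional decomposition} of~\(U\) assigns weights~\(y_S\ge0\) to the nonempty batches~\(S\subseteq U\) of finite cost, so that~\(\sum_{S\ni v}y_S=1\) for all~\(v\in U.\) Let~\(\Lambda^*(U)\) be the minimum of~\(\sum_S y_Sc(S)\) over these.
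\end{definition}
Deleting a point from a batch does not increase its cost. We may therefore replace partitions by covers and the constraint~\(\sum_{S\ni v}y_S=1\) by~\(\sum_{S\ni v}y_S\ge1.\) In particular,~\(\Lambda\) and~\(\Lambda^*\) are increasing and subadditive.

The basic example is a \emph{hereditary constraint}: a family of \emph{admissible} batches that contains all singletons and is closed under taking subsets. Nonempty admissible batches cost one and the others cost~\(\infty,\) so that~\(\Lambda(V)\) is the minimum number of batches. Proper colourings are of this form. So are the injective decompositions and the~\(r\)-good decompositions of~\cite{ganesan}, where no batch may contain more than~\(r\) points similar to any one point~\(W_v.\) (We impose this on the batch of~\(W_v\) too, since otherwise one batch always suffices.)

We write~\(U(p)\) for the random subset that contains each point of~\(U\) independently with probability~\(p.\) Logarithms are natural unless a base is shown.

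\begin{theorem}\label{thm_main}
For~\(0<\gamma\le\frac12\) there is a constant~\(1\le C(\gamma)\le\exp(O(\gamma^{-1}\log\gamma^{-1}))\) such that for every dataset, every cost function and all~\(0<p\le1,\) \(0<\delta\le\frac12,\)
\begin{equation}\label{main_one}
\Lambda(V)\le\left(\frac{1+\gamma}{p}+C(\gamma)\log\frac1\delta\right)\E\Lambda^*(V(p))+\delta\sum_{v\in V}c(\{v\}).
\end{equation}
If every batch of finite cost has at most~\(k\) points, where~\(k\ge2,\) then
\begin{equation}\label{main_two}
\Lambda(V)\le\left(\frac{1+\gamma}{p}+C(\gamma)\log k\right)\E\Lambda^*(V(p)).
\end{equation}
\end{theorem}
For~\(p=1,\) the estimate~(\ref{main_two}) is the Lov\'asz--Chv\'atal bound up to a constant. For~\(p=o(1/\log k)\) it reads
\[\Lambda^*(V)\le\Lambda(V)\le(1+o(1))\,p^{-1}\E\Lambda^*(V(p)).\]
Thus an integrality gap can occur only if the fractional optimum fails to scale linearly under subsampling.

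Both terms in~(\ref{main_two}) are needed. If only singletons are admissible, then~\(\Lambda(V)=p^{-1}\E\Lambda^*(V(p)).\) For the second term we use the \emph{star example}: the data points are the~\(M\)-subsets of~\([2M],\) and a batch is admissible if its members share an element. Here~\(\Lambda(V)=M+1\) and~\(k\le4^M,\) while~\(\Lambda^*(V(p))\le2\) for every~\(p.\)

For random datasets, linear scaling is automatic at most sample sizes. This gives a conclusion with no hypothesis on the distribution, the dimension or the batch size.

\begin{corollary}\label{cor_iid}
Let~\(W_1,W_2,\ldots\) be i.i.d.\ points of any measurable space. Suppose that the cost~\(c(S)\) is a measurable function of the multiset~\(\{W_v\}_{v\in S}\) and that singletons cost at most one. Then for~\(0<\gamma\le\frac12,\)
\begin{equation}\label{iid}
\E\Lambda([n])\le\E\Lambda^*([n])+\gamma n
\end{equation}
for all but~\(O(\gamma^{-2}\log\gamma^{-1})\) values~\(n\in\{1,2,4,8,\ldots\}.\) The implied constant is absolute.
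\end{corollary}
For example, fix a hereditary constraint and any~\(k\ge\gamma^{-1/2}.\) Charge one for a singleton and~\(k\sqrt\gamma\) for a larger admissible batch. If~\(n\) is not exceptional and~\(n/k\) batches suffice fractionally, then~\((1+\sqrt\gamma)n/k\) batches suffice for all but~\(2n\sqrt\gamma\) points, in expectation.

The exceptional sizes can be arbitrarily large. Let the data be uniform on three values and let singletons cost one. Let a larger batch cost~\(n_0/3\) if it misses a value and~\(\infty\) otherwise. For~\(n=n_0\) large,~\(\Lambda^*([n])\le n/2\) while~\(\E\Lambda([n])=(2/3+o(1))n.\)

For deterministic datasets, linear scaling often follows from a union bound.

\begin{corollary}\label{cor_poly}
Let~\(n\ge2,\) \(D\ge1\) and~\(0<\gamma\le\frac12.\) Suppose there are sets~\(F\subseteq V\) with integer ranks~\(r(F)\ge1,\) at most~\(n^{Dr}\) of each rank~\(r,\) such that~\(\Lambda^*(U)=\max_F|U\cap F|/r(F)\) for all~\(U\subseteq V.\) Then
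\[\Lambda(V)\le(1+\gamma)\Lambda^*(V)+O_\gamma(D\log^2n).\]
\end{corollary}
By Edmonds' polyhedral theorems~\cite{schrijver}, the hypothesis holds with~\(D=O(1)\) for matchings in a multigraph and for common independent sets of two matroids. Stronger results are known in these two cases~\cite{kahnedge,arndt}. Corollary~\ref{cor_poly} shows that when~\(\Lambda^*(V)\gg\log^2n,\) the number of constraints alone explains the absence of a gap.

The proof of Theorem~\ref{thm_main} rests on two lemmas. For~\(z\in[0,\infty)^V,\) put~\(z^T:=\prod_{v\in T}z_v\) and let~\(\mu_z\) be the law of the random set that contains each~\(v\) independently with probability~\(z_v/(1+z_v).\) The first lemma is a weighted form of Talagrand's thinning conjecture~\cite[Conjecture~7.8]{talagrand}, which Fang and Wang~\cite{fang} proved by the method of Li~\cite{li}. We need the exact constant, so we include a proof. It is the second moment argument that appears in~\cite{parktal}.

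\begin{lemma}\label{lem_dom}
Let~\(0<p\le1\) and let~\(z\in[0,\infty)^V\) be random, with~\(\E z^T\le p^{|T|}\) for all~\(T\subseteq V.\) If~\(P\) has law~\(\mu_z\) given~\(z,\) then~\(P\) is stochastically dominated by~\(V(p).\)
\end{lemma}
\emph{Proof of Lemma~\ref{lem_dom}}: Fix a nonempty decreasing family~\({\cal D}\subseteq2^V.\) Call~\((\alpha_T)_{T\subseteq V}\) feasible if~\(\alpha_\emptyset=1\) and~\(\sum_{T\subseteq U}\alpha_T=0\) for every~\(U\notin{\cal D}.\) We claim that for deterministic~\(z\) with positive entries,
\begin{equation}\label{variational}
\frac{1}{\mu_z({\cal D})}=\min_{\alpha\text{ feasible}}\ \sum_T\alpha_T^2z^T.
\end{equation}
Let~\(X\) have law~\(\mu_z\) and put~\(a_v=z_v/(1+z_v).\) Every function of~\(X\) has a unique expansion
\[h=\sum_T\alpha_T\prod_{v\in T}\frac{\ind(v\in X)-a_v}{1-a_v},\]
and we have~\(\E h=\alpha_\emptyset,\) \(\E h^2=\sum_T\alpha_T^2z^T\) and~\(\E(h\mid U\subseteq X)=\sum_{T\subseteq U}\alpha_T.\) The complement of~\({\cal D}\) is increasing. So, by downward induction on~\(U,\) the last quantity vanishes for all~\(U\notin{\cal D}\) if and only if~\(h\) vanishes outside~\({\cal D}.\) By the Cauchy--Schwarz inequality, the minimum of~\(\E h^2\) over such~\(h\) with mean one is~\(1/\mu_z({\cal D}).\) This proves~(\ref{variational}).

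Feasibility does not depend on~\(z.\) Let~\(\alpha\) be optimal for~\(\mathbf p=(p,\ldots,p).\) By~(\ref{variational}) and continuity,~\(1/\mu_z({\cal D})\le\sum_T\alpha_T^2z^T\) for all~\(z\ge0.\) For random~\(z,\) Jensen's inequality then gives
\[\frac{1}{\Pb(P\in{\cal D})}\le\E\frac{1}{\mu_z({\cal D})}\le\sum_T\alpha_T^2p^{|T|}=\frac{1}{\mu_{\mathbf p}({\cal D})}.\]
Hence~\(P\) is dominated by~\(V(p/(1+p)),\) and so by~\(V(p).\)~\qed

The second lemma says that after deleting an arbitrary unbiased part of a random sample, we can raise the weights of the survivors by nearly the expected amount without increasing any of the moments in Lemma~\ref{lem_dom}. The coordinatewise use of entropy in the proof is in the spirit of Marton~\cite{marton}.

\begin{lemma}\label{lem_comp}
Let~\(0<\gamma,\theta<1\) and~\(K:=\exp(1+\gamma^{-1}\log(e/\theta)).\) Let~\(P\) contain each point~\(v\) of a finite set~\(U\) independently with probability~\(a_v\in(0,1/K).\) Let~\(Y\subseteq P\) be a random set with~\(\Pb(v\in Y)=\theta a_v\) for all~\(v.\) For any weights~\(w_v\ge0,\) there are functions~\(m_v\in[0,Ka_v]\) of~\((P,Y)\) such that
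\begin{equation}\label{comp_one}
\E\prod_{v\in T}\frac{\ind(v\notin Y)}{1-m_v}\le1\quad\text{for all }T\subseteq U
\end{equation}
and
\begin{equation}\label{comp_two}
\E\sum_vw_vm_v\ge(1-\gamma)\theta\sum_vw_va_v.
\end{equation}
\end{lemma}
\emph{Proof of Lemma~\ref{lem_comp}}: Number the points so that~\(w_1\ge w_2\ge\cdots.\) Let~\(P_v\) and~\(Y_v\) be the indicators of~\(v\in P\) and~\(v\in Y,\) and let~\({\cal F}_v\) be generated by~\((P_u,Y_u)_{u<v}.\) Set
\[\pi_v:=\E(P_v\mid{\cal F}_v),\qquad\nu_v:=\E(Y_v\mid{\cal F}_v)\le\pi_v,\qquad m_v:=\nu_v\ind(\pi_v\le Ka_v).\]
Given~\({\cal F}_v,\) the factor of~(\ref{comp_one}) indexed by~\(v\) has mean~\((1-\nu_v)/(1-m_v)\le1,\) and the earlier factors are determined. This proves~(\ref{comp_one}).

Let~\(H\) denote entropy. By the independence of the~\(P_v\) and the chain rule, for every~\(j\) we have
\[\sum_{v\le j}H(P_v)\le H(P_1,Y_1,\ldots,P_j,Y_j)\le\sum_{v\le j}\bigl(H(P_v\mid{\cal F}_v)+H(Y_v\mid P_v)\bigr).\]
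The binary entropy of~\(\theta\) is at most~\(\theta\log(e/\theta),\) so~\(H(Y_v\mid P_v)\le a_v\theta\log(e/\theta).\) Also~\(H(P_v)-H(P_v\mid{\cal F}_v)=\E I_v,\) where
\[I_v:=\pi_v\log\frac{\pi_v}{a_v}+(1-\pi_v)\log\frac{1-\pi_v}{1-a_v}\ge\max\left(0,\ \pi_v\log\frac{\pi_v}{a_v}-\pi_v\right).\]
Thus~\(I_v\ge(\log K-1)(\nu_v-m_v),\) and the choice of~\(K\) gives
\[\sum_{v\le j}\E(\nu_v-m_v)\le\gamma\theta\sum_{v\le j}a_v.\]
Multiply by~\(w_j-w_{j+1}\ge0,\) where~\(w_{|U|+1}:=0,\) and sum over~\(j.\) Since~\(\E\nu_v=\theta a_v,\) we obtain~(\ref{comp_two}).~\qed

\emph{Proof of Theorem~\ref{thm_main}}: We describe a random process that selects batches, bound its cost per step and then bound the number of steps needed. Put~\(\theta:=1-e^{-\gamma}\ge(1-\gamma)\gamma,\) let~\(K\) be as in Lemma~\ref{lem_comp} and set
\[b_*:=\frac K\gamma,\qquad\tau:=\frac{1}{1+b_*}.\]
The state at time~\(t\) consists of the set~\(R_t\) of uncovered points and a number~\(b_v>0\) for each~\(v\in R_t.\) Initially~\(R_0=V\) and~\(b_v=1/p.\) Given the state, one step goes as follows.
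\begin{enumerate}
\item Form~\(P\) by including each~\(v\in R_t\) independently with probability~\(a_v:=1/(1+b_v).\)
\item Take an optimal fractional decomposition~\(y\) of~\(P\) and select each batch~\(S\) independently with probability~\(1-e^{-\gamma y_S}.\) Let~\(Y\) be the union of the selected batches. Given~\(P,\) each~\(v\in P\) lies in~\(Y\) with probability exactly~\(\theta,\) and the expected cost of the selected batches is at most~\(\gamma\Lambda^*(P).\)
\item Put~\(\omega_v:=c(\{v\})e^{\tau b_v}\) and~\(U:=\{v\in R_t:b_v\ge b_*\}.\) Apply Lemma~\ref{lem_comp} to~\((P\cap U,Y\cap U)\) with weights~\(w_v:=\omega_vb_v.\) This is allowed because~\(Ka_v\le\gamma\) on~\(U.\) Set~\(m_v:=0\) outside~\(U.\)
\item Set~\(R_{t+1}:=R_t\setminus Y\) and replace~\(b_v\) by~\((1-m_v)b_v\) for~\(v\in R_{t+1}.\)
\end{enumerate}

\emph{\underline{Cost of a step}}: Let~\(z_v:=1/b_v\) for~\(v\in R_t\) and~\(z_v:=0\) otherwise, so that~\(P\) has law~\(\mu_z\) given the state. A step multiplies~\(z_v\) by~\(\ind(v\notin Y)/(1-m_v).\) By~(\ref{comp_one}), each~\(z^T\) is a supermartingale, and so~\(\E z^T\le p^{|T|}\) at all times. Since~\(\Lambda^*\) is increasing, Lemma~\ref{lem_dom} shows that every step has expected cost at most~\(\gamma\E\Lambda^*(V(p)).\)

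\emph{\underline{Number of steps}}: Let~\(\Phi_t:=\sum_{v\in R_t}\omega_v.\) Condition on the state at time~\(t\) and let~\(\omega'_v\) be the contribution of~\(v\) to~\(\Phi_{t+1}.\) For~\(v\in R_t\setminus U\) we have~\(a_v>\tau,\) so
\[\E\omega'_v=(1-\theta a_v)\omega_v\le(1-\theta\tau)\omega_v.\]
For~\(v\in U\) we have~\(\tau b_vm_v\le\tau K\le\gamma,\) so
\[\omega'_v\le\omega_ve^{-\tau b_vm_v}\le\omega_v-(1-\gamma)\tau w_vm_v.\]
Moreover~\(w_va_v=\omega_vb_v/(1+b_v)\ge(1-\gamma)\omega_v\) on~\(U.\) Therefore~(\ref{comp_two}) gives
\[\E\sum_{v\in U}\omega'_v\le\bigl(1-(1-\gamma)^3\theta\tau\bigr)\sum_{v\in U}\omega_v.\]
Combining the two cases, removing the conditioning and iterating, we get
\[\E\sum_{v\in R_t}c(\{v\})\le\E\Phi_t\le\exp\left(\frac\tau p-(1-\gamma)^4\gamma\tau t\right)\sum_{v\in V}c(\{v\}).\]
The exponential is at most~\(\delta\) for
\[t:=\left\lceil\frac{1}{(1-\gamma)^4\gamma}\left(\frac1p+\frac1\tau\log\frac1\delta\right)\right\rceil.\]
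Stopping at this time and covering~\(R_t\) by singletons, we conclude that
\[\Lambda(V)\le\gamma t\,\E\Lambda^*(V(p))+\delta\sum_vc(\{v\}).\]
Replacing~\(\gamma\) by~\(\gamma/8\) proves~(\ref{main_one}). The bound on~\(C(\gamma)\) holds because~\(\log(1/\tau)=O(\gamma^{-1}\log\gamma^{-1}).\)

Finally, suppose that batches of finite cost have at most~\(k\) points. If~\(y\) is an optimal fractional decomposition of a set~\(X,\) then
\[\sum_{v\in X}c(\{v\})=\sum_Sy_S\sum_{v\in S}c(\{v\})\le k\Lambda^*(X).\]
Taking~\(X=V(p)\) gives~\(\sum_{v\in V}c(\{v\})\le kp^{-1}\E\Lambda^*(V(p)).\) Now apply~(\ref{main_one}) with~\(\gamma/2\) in place of~\(\gamma\) and~\(\delta=\gamma/(2k).\) After enlarging~\(C(\gamma),\) this is~(\ref{main_two}).~\qed

\emph{Proof of Corollary~\ref{cor_iid}}: By subadditivity,~\(\phi_j:=2^{-j}\E\Lambda^*([2^j])\) is a nonincreasing sequence in~\([0,1].\) Choose an integer~\(i=O(\gamma^{-1}\log\gamma^{-1})\) such that~\(p:=2^{-i}\) satisfies~\(C(\gamma)p\log(1/\gamma)\le\gamma,\) and let~\(n=2^j\) with~\(j\ge i.\) Given its size, the subsample~\(V(p)\) is an i.i.d.\ dataset. Its size has variance at most~\(pn,\) and an extra point raises~\(\Lambda^*\) by at most one. So~\(\E\Lambda^*(V(p))\le pn\phi_{j-i}+\sqrt{pn},\) and~(\ref{main_one}) with~\(\delta=\gamma\) gives
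\[\frac{\E\Lambda([n])-\E\Lambda^*([n])}{n}\le3\gamma+(\phi_{j-i}-\phi_j)+2\cdot2^{-(j-i)/2}.\]
The last two terms are nonnegative and their sum over~\(j\ge i\) is at most~\(i+7.\) The left side therefore exceeds~\(4\gamma\) for at most~\(i+(i+7)/\gamma\) values of~\(j\ge0.\) Replacing~\(\gamma\) by~\(\gamma/4\) proves~(\ref{iid}).~\qed

\emph{Proof of Corollary~\ref{cor_poly}}: We use the union bound familiar from Karger's matroid sampling~\cite{karger}. A set~\(F\) of rank~\(r\) has at most~\(r\Lambda^*(V)\) points, so~\(\E e^{\gamma|F\cap V(p)|}\le\exp(\gamma(1+\gamma)pr\Lambda^*(V)).\) For~\(u\ge1,\) Markov's inequality gives
\[\Pb\left(\Lambda^*(V(p))>(1+\gamma)p\Lambda^*(V)+\frac{D\log n+u}{\gamma}\right)\le\sum_{r\ge1}e^{-ru}\le2e^{-u}.\]
Hence~\(\E\Lambda^*(V(p))\le(1+\gamma)p\Lambda^*(V)+(D\log n+2)/\gamma.\) Apply~(\ref{main_two}) with~\(k=n\) and~\(p=\gamma/(C(\gamma)\log n),\) and rescale~\(\gamma.\)~\qed

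\section{Diffuse Fractional Decompositions}\label{sec_diff}
In this Section, we fix a hereditary constraint and give a condition under which a fractional decomposition of the dataset itself can be rounded with almost no loss.

\begin{definition}\label{def_two}
For~\(0<\epsilon\le1,\) a fractional decomposition~\(x\) of~\(V\) is~\(\epsilon\)-\emph{diffuse} if
\[x[T]:=\sum_{S\supseteq T}x_S\le\epsilon^{|T|-1}\quad\text{for every nonempty }T\subseteq V.\]
Its \emph{size} is~\(Q:=\sum_Sx_S.\)
\end{definition}
For example, take a~\(D\)-regular~\(k\)-uniform hypergraph in which every set of~\(j\) vertices lies in at most~\(\epsilon^{j-1}D\) edges, and let the admissible batches be the subsets of edges. Weight~\(1/D\) on each edge is~\(\epsilon\)-diffuse and has size~\(n/k.\) In general~\(n/Q\ge1\) is the mean batch size.

\begin{theorem}\label{thm_diff}
For~\(0<\gamma\le\frac12\) there is a constant~\(C'=C'(\gamma)\) with the following property. Let~\(x\) be an~\(\epsilon\)-diffuse fractional decomposition of size~\(Q\) and put~\(\lambda:=\log(2+\epsilon Q).\)
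\begin{enumerate}
\item[(i)] If~\(C'\epsilon\lambda\le1,\) then all but at most~\(\gamma n\) points can be partitioned into at most~\((1+\gamma)Q\) admissible batches.
\item[(ii)] If~\(C'\epsilon\lambda\log^2(2n/Q)\le s\le1,\) then~\(\E\Lambda(V(s))\le(1+\gamma)sQ.\)
\end{enumerate}
In particular, if~\(\epsilon=o(\log^{-3}n),\) then~\(\Lambda(V)\le(1+o(1))Q.\)
\end{theorem}
In the hypergraph example with~\(\epsilon=o(\log^{-3}n),\) we thus cover all vertices with~\((1+o(1))n/k\) edges, for any~\(k=k(n).\) One logarithm in~(ii) is necessary. To see this, replace each point of the star example by~\(1/\epsilon\) copies and allow at most one copy of each point in a batch. Choosing a star and the copies uniformly gives an~\(\epsilon\)-diffuse decomposition of size~\(2/\epsilon,\) whereas~\(\Lambda(V)>M\ge\frac12\log_2(n/Q).\)

Theorem~\ref{thm_diff} can reach the first moment threshold. Fix~\(k\) and put equal weights on the independent~\(k\)-sets of the Paley graph with~\(N\to\infty\) vertices. By Weil's bound, an independent~\(j\)-set lies in
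\[(1+o(1))\frac{N^{k-j}}{(k-j)!}\,2^{\binom j2-\binom k2}\]
of them. So~\(Q=N/k\) and we may take~\(\epsilon=2k2^{k/2}/N.\) For fixed~\(m\) and~\(s=m/N,\) the graph induced on~\(V(s)\) converges in law to the random graph with edge probability~\(\frac12\) on a Poisson\((m)\) number of vertices. By~(ii), its expected chromatic number is at most~\((1+\gamma)m/k\) for some~\(k=2\log_2m-O_\gamma(\log\log m).\) This recovers the sharp constant in the theorem of Bollob\'as~\cite{bollobas} from a count alone.

To prove Theorem~\ref{thm_diff}, we construct a cheap fractional decomposition of~\(V(p)\) and apply Theorem~\ref{thm_main}. The two lemmas below control the weight that it gives to each point. They are variants of the global hypercontractive and level-\(d\) inequalities of Keevash, Lifshitz, Long and Minzer~\cite{kllm} and of Keller, Lifshitz and Marcus~\cite{klm}, and we prove the forms that we need by their methods.

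Let~\(A=U(a)\) with~\(0<a<1,\) and put~\(\xi_v:=\ind(v\in A)-a\) and~\(\sigma^2:=a(1-a).\) A function of~\(A\) has a unique expansion~\(g=\sum_T\hat g_T\xi^T,\) and~\(\|g\|_2^2=\sum_T\hat g_T^2\sigma^{2|T|}.\) We write~\(g^{=d}\) for its part of degree~\(d\) and set~\(\partial_Jg:=\sum_{T\supseteq J}\hat g_T\xi^{T\setminus J}.\) Equivalently,~\(\partial_Jg\) is the alternating sum of the~\(2^{|J|}\) functions obtained from~\(g\) by fixing~\(A\cap J.\)

\begin{lemma}\label{lem_mom}
Let~\(q\ge2\) be even and let~\(h\) be homogeneous of degree~\(d.\) If~\(\|\partial_Jh\|_2\le Nq^{-|J|/2}\) for all~\(J\subseteq U,\) then~\(\|h\|_q\le(4\sqrt q)^dN.\)
\end{lemma}
\emph{Proof of Lemma~\ref{lem_mom}}: Let~\(\zeta_v\) be independent uniform signs. For real~\(u\) and~\(w,\)
\begin{equation}\label{two_point}
\E(u+\xi_vw)^q\le\E(u+2\sigma\zeta_vw)^q+\sigma^2(2qw)^q.
\end{equation}
Indeed,~\(\E\xi_v=0\) and~\(|\E\xi_v^j|\le\sigma^2\) for~\(j\ge2,\) so the left side is at most~\(u^q+\sigma^2\Sigma,\) where~\(\Sigma:=\sum_{j\ge2}\binom qj|u|^{q-j}|w|^j.\) The first term on the right is at least~\(u^q+4\sigma^2\binom q2u^{q-2}w^2.\) If~\(q|w|\le|u|,\) then
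\[\Sigma\le\binom q2w^2(|u|+|w|)^{q-2}\le e\binom q2u^{q-2}w^2.\]
Otherwise~\(\Sigma\le(|u|+|w|)^q\le(2qw)^q.\) In both cases~(\ref{two_point}) follows.

Apply~(\ref{two_point}) to one coordinate at a time. Then use Bonami's inequality, that~\(\|f\|_q\le q^{j/2}\|f\|_2\) for a polynomial~\(f\) of degree~\(j\) in independent uniform signs~\cite[Theorem~9.21]{odonnell}. This gives
\begin{align*}
\E h^q&\le\sum_J\sigma^{2|J|}(2q)^{q|J|}\,\E\bigl[(\partial_Jh)(2\sigma\zeta)^q\bigr]\\
&\le(2\sqrt q)^{dq}\sum_J\sigma^{2|J|}\left(q^{|J|/2}\|\partial_Jh\|_2\right)^q\\
&\le(2\sqrt q)^{dq}N^{q-2}q^d\sum_J\sigma^{2|J|}\|\partial_Jh\|_2^2.
\end{align*}
The last sum equals~\(2^d\|h\|_2^2\le2^dN^2,\) and~\(2q\le2^q.\)~\qed

\begin{lemma}\label{lem_noise}
Let~\(\ell,q\ge2\) be even, let~\(0<p<1\) and let~\(0<\rho\le10^{-4}/(\ell q).\) Let~\(P=U(p)\) and~\(A=P(\rho).\) Suppose that~\(0\le g\le e^\ell\) and that~\(\E(g(A)\mid T\subseteq A)\le2^{|T|}\) for all~\(T\subseteq U.\) Then
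\[\bigl\|\E(g(A)\mid P)-\E g(A)\bigr\|_q\le80\sqrt{\rho\ell q}.\]
\end{lemma}
\emph{Proof of Lemma~\ref{lem_noise}}: The set~\(A\) has the law of~\(U(a)\) with~\(a=\rho p\le\frac12.\) For~\(T\subseteq J\) we have~\(\E(g\mid A\cap J=T)\le2^{|T|}(1-a)^{-|J\setminus T|}\le2^{|J|}.\) Hence~\(\|\partial_Jg\|_1\le4^{|J|},\) and clearly~\(\|\partial_Jg\|_\infty\le4^{|J|}e^\ell.\) We show by induction on~\(d\) that
\begin{equation}\label{level}
\|(\partial_Jg)^{=d}\|_2\le4^{|J|}(11\sqrt\ell)^d\quad\text{for all }J.
\end{equation}
The case~\(d=0\) follows from the bound on~\(\|\partial_Jg\|_1.\) For~\(d\ge1,\) put~\(f:=4^{-|J|}\partial_Jg,\) \(h:=f^{=d}\) and~\(N:=\max(\|h\|_2,(11\sqrt\ell)^d).\) If~\(1\le|J'|=j\le d,\) then the induction hypothesis gives~\(\|\partial_{J'}h\|_2\le4^j(11\sqrt\ell)^{d-j}\le N\ell^{-j/2}.\) By H\"older's inequality and Lemma~\ref{lem_mom},
\[\|h\|_2^2=\E(fh)\le\|f\|_1^{1-1/\ell}\|f\|_\infty^{1/\ell}\|h\|_\ell\le e(4\sqrt\ell)^dN\le(11\sqrt\ell)^dN.\]
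This forces~\(\|h\|_2\le(11\sqrt\ell)^d\) and proves~(\ref{level}).

Since~\(\E(\xi_v\mid P)=\rho(\ind(v\in P)-p),\) the function~\(h_d:=\E(g^{=d}\mid P)\) of~\(P\) is homogeneous of degree~\(d,\) with coefficients~\(\rho^d\hat g_T.\) Use~\(\rho^2p(1-p)\le\rho a(1-a),\) then~(\ref{level}) and~\(\rho q\le1.\) For~\(|J|=j\le d,\) we get
\[\|\partial_Jh_d\|_2\le\rho^{j}\rho^{(d-j)/2}\|(\partial_Jg)^{=d-j}\|_2\le(11\sqrt{\rho\ell})^dq^{-j/2}.\]
Lemma~\ref{lem_mom} now gives~\(\|h_d\|_q\le(44\sqrt{\rho\ell q})^d,\) and we sum over~\(d\ge1.\)~\qed

\emph{Proof of Theorem~\ref{thm_diff}}: We may assume~\(\gamma\le1/10\) and prove the conclusions with~\(8\gamma\) in place of~\(\gamma.\) In case~(i) set~\(s:=1,\) \(\delta:=\gamma^2\) and~\(\kappa:=\min(1,Q/(\gamma n)).\) In case~(ii) set~\(\delta:=\gamma Q/n\) and~\(\kappa:=1.\) In both cases~\(\delta\kappa n\le\gamma Q.\) We lower the cost of a singleton to~\(\kappa\) and write~\(\Lambda_\kappa\) and~\(\Lambda^*_\kappa\) for the resulting optima.

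Put~\(Q_0:=\max(Q,1/\epsilon)\) and~\(a:=\epsilon/\gamma.\) Let~\(\ell\) and~\(q\) be the least even integers with~\(\ell\ge\log(aQ_0)\) and~\(q\ge\log(1/\delta),\) and set~\(p:=10^5\gamma^{-2}a\ell q.\) Then~\(\ell,q\ge2\) and~\(p=O_\gamma(\epsilon\lambda\log(1/\delta)).\) If~\(C'\) is large enough, then either hypothesis gives
\begin{equation}\label{room}
C(\gamma)\,p\log(1/\delta)\le\gamma s.
\end{equation}
In particular~\(a<p<s.\)

\emph{\underline{Step 1 (A random batch inside a sparse sample)}}: Let the random batch~\(S\) equal each~\(S_0\) with probability~\(x_{S_0}/Q_0,\) and be empty with the remaining probability. Then~\(\Pb(T\subseteq S)\le\epsilon^{|T|}\) for all~\(T.\) The admissible batch~\(B:=S(1-\gamma)\) has law~\(\mu_z\) given~\(S,\) where~\(z_v=\gamma^{-1}(1-\gamma)\ind(v\in S).\) By Lemma~\ref{lem_dom},~\(B\) is dominated by~\(A:=V(a).\) By Strassen's theorem, there is a coupling with~\(B\subseteq A.\)

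Write~\(f(B_0,A_0):=\Pb(B=B_0\mid A=A_0),\) and among all such couplings choose one that minimizes~\(\sum_{A_0,B_0}\Pb(A=A_0)f(B_0,A_0)^2.\) We claim that
\[f(B_0,A_0)\ge f(B_0,A_1)\quad\text{whenever }B_0\subseteq A_0\subseteq A_1.\]
If this fails, then, since both conditional laws have mass one, some~\(B_1\subseteq A_0\) has~\(f(B_1,A_0)>f(B_1,A_1).\) Move equal small masses from~\((B_0,A_1)\) and~\((B_1,A_0)\) to~\((B_0,A_0)\) and~\((B_1,A_1).\) This preserves the marginals and the inclusion and lowers the sum, a contradiction.

Thus, given~\(B,\) the set~\(A\setminus B\) has a decreasing density with respect to the law of~\((V\setminus B)(a).\) By Harris' inequality,
\begin{equation}\label{harris}
\Pb(T\subseteq A\mid B)\le a^{|T\setminus B|}\quad\text{for all }T.
\end{equation}

\emph{\underline{Step 2 (A fractional decomposition of a denser sample)}}: For~\(v\in V\) and~\(X\subseteq V\setminus\{v\},\) define
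\[g_v(X):=aQ_0\,\Pb(v\in B\mid A=X\cup\{v\})\le e^\ell.\]
We regard~\(g_v\) as a function of~\(A\setminus\{v\}.\) Its mean is~\(Q_0\Pb(v\in B)=1-\gamma.\) For~\(T\subseteq V\setminus\{v\},\) we get from~(\ref{harris}) and Definition~\ref{def_two} that
\begin{align*}
\E\bigl(g_v\ind(T\subseteq A)\bigr)&=Q_0\Pb(v\in B,\ T\subseteq A)\\
&\le\sum_{J\subseteq T}x[J\cup\{v\}]\,a^{|T\setminus J|}\le(\epsilon+a)^{|T|}\le(2a)^{|T|}.
\end{align*}
So~\(g_v\) satisfies the hypotheses of Lemma~\ref{lem_noise}.

Enlarge~\(A\) to a set~\(P\) by adding every other point with probability~\((p-a)/(1-a),\) independently of everything else. Then~\(P\) has the law of~\(V(p),\) and given~\(P,\) the set~\(A\) has the law of~\(P(\rho)\) with~\(\rho:=a/p.\) For nonempty~\(B_0\subseteq P,\) define
\[y_{B_0}:=pQ_0\,\Pb(B=B_0\mid P).\]
These weights are supported on admissible batches, and their expected total is~\(pQ_0\Pb(B\ne\emptyset)\le pQ.\) A point~\(v\in P\) receives total weight
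\[pQ_0\,\Pb(v\in B\mid P)=\E(g_v\mid P\setminus\{v\})=:D_v.\]
Since~\(\rho\ell q=10^{-5}\gamma^2,\) Lemma~\ref{lem_noise} gives~\(\|D_v-(1-\gamma)\|_q\le\gamma/e.\) Therefore~\(\Pb(D_v<1-2\gamma)\le e^{-q}\le\delta,\) and this event is independent of the event~\(v\in P.\) Divide the weights by~\(1-2\gamma\) and add a singleton for each~\(v\in P\) with~\(D_v<1-2\gamma.\) Every point of~\(P\) now receives weight at least one, so
\begin{equation}\label{sample_lp}
\E\Lambda^*_\kappa(V(p))\le\frac{pQ}{1-2\gamma}+\delta\kappa pn\le\left(\frac{1}{1-2\gamma}+\gamma\right)pQ.
\end{equation}

\emph{\underline{Step 3 (Rounding)}}: Apply~(\ref{main_one}) to the dataset~\(V(s)\) with sampling probability~\(p/s\) and take expectations. By~(\ref{room}) and~(\ref{sample_lp}),
\[\E\Lambda_\kappa(V(s))\le(1+2\gamma)\frac sp\,\E\Lambda^*_\kappa(V(p))+\delta\kappa sn\le(1+8\gamma)sQ.\]
This proves~(ii), and also~(i) when~\(\kappa=1.\) If~\(\kappa<1\) in case~(i), then an optimal partition has at most~\((1+8\gamma)Q\) batches that are not singletons and at most~\(2Q/\kappa=2\gamma n\) singletons. Discarding the singletons proves~(i).~\qed

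\emph{\underline{Future Work}}: We do not know whether the factor~\(\lambda\) can be removed from Theorem~\ref{thm_diff}, or whether~\(\epsilon=o(1/\log n)\) already gives~\(\Lambda(V)\le(1+o(1))Q.\) The proof of Theorem~\ref{thm_main} uses conditional probabilities that may be hard to compute, and it would be useful to have a polynomial time version given an oracle for the fractional problem. Finally, the unique batch decompositions of~\cite{ganesan} with relaxation parameter~\(\eta<1\) impose a constraint that involves several batches at once, and they are not covered by our theorems.

\end{document}
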